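# Event-Triggered Resource Allocation over Switching Graphs: A Lower Bound on Broadcasts or Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much communication any triggering rule can save in the resource allocation recursion of Li, Shi, Qin and Wang, for smooth convex costs and worst-case switching among connected undirected graphs. Let $Q=lR^2/\varepsilon$, where $l$ is the smoothness constant, $R$ bounds the distance from the initial level set to the solutions, and $\varepsilon$ is the accuracy in cost. For $n\ge6$ agents and $Q\ge16n$, an instance with two resources is constructed on which every rule needs either $\Omega(Q)$ broadcasts or time $e^{\Omega(n)}R^2/\varepsilon$. The rule may be asynchronous, centralized and informed of all costs. Consequently, with $O(\log Q)$ agents, every rule that finishes in time polynomial in $Q$ needs $\Omega(Q)$ broadcasts. Periodic communication matches this up to a factor $O(\log^3Q)$. If the graph is fixed and the step size is small enough, $O(Q^{0.787})$ broadcasts suffice on the same instance within the same time.

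**Index Terms.** Event-triggered mechanism, resource allocation, switching topology, communication lower bound.

## I. Introduction

Resource allocation problems ask a group of agents to divide a fixed supply at the least total cost. Economic dispatch is the standard example. Many distributed algorithms for this task move resource along each link in proportion to the difference of the marginal costs at its ends. These include the center-free method [2], [3], its versions for time-varying graphs [4], [5], and Mirror-EXTRA [6].

Event-triggered mechanisms reduce communication by letting agents reuse old marginal costs. Li, Shi, Qin and Wang [1] combine a Mirror-EXTRA-type recursion with a dynamic, residual-aware trigger, for general convex costs and switching graphs. In their simulation it lowers the communication count from 1168, for a static trigger, to 658. This leaves open whether a better rule could lower the *order* of the count.

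On a fixed graph it can. Holding all gradients for many iterations amounts to one long gradient step, and long steps reduce the complexity of gradient descent from $\varepsilon^{-1}$ to $\varepsilon^{-0.7864\ldots}$ [7]. That exponent is optimal for predetermined steps [8], though not for adaptive ones [9]. A triggering rule has still more freedom, since each agent can freeze its own gradient at a different moment.

Existing lower bounds do not settle the question. Those for time-varying networks [10], [11] limit the spread of information in consensus optimization. They also cover accelerated methods, and they do not constrain a scheduler that already knows the costs. Closest in spirit is the result of Antunes and Hespanha [12] that event triggering cannot improve both the $\ell_2$ gain and the transmission rate of optimal periodic control. Meister et al. [13] show that periodic control beats a particular level trigger in large noisy consensus networks. Both concern linear systems with disturbances, whereas here the only adversary is the topology.

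The contributions are as follows.

1. A lower bound is proved for every triggering rule in the recursion of [1], under the step-size range used there (Theorem 1). With two resources and worst-case switching among unweighted trees, a rule needs $\Omega(lR^2/\varepsilon)$ broadcasts unless its running time is exponential in the number of agents. If the topology has dwell time $H$ and is announced $H$ steps ahead, the broadcast bound loses only a factor $H$.

2. The bound is nearly attained without any triggering (Theorem 2 and Corollary 1). On an instance with $O(\log 2S)$ agents, allowing $S$ times the time guaranteed by periodic communication saves at most a factor $O(H\log^3 2S)$ in worst-case broadcasts.

3. Switching is shown to be the cause. On a fixed graph, with a small enough step size, a predetermined rule saves a polynomial factor without increasing the time bound (Theorem 3).

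Theorem 1 is the main new result. Theorems 2 and 3 are benchmarks: the first adapts the level-set argument used in [5], and the second applies [7]. Choosing the graph in response to the agents' states is standard for dynamic networks [14], and Huber functions are the usual hard examples for gradient descent [15]. The convergence theorems of [1] are not used.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ the $\ell_1$ norm. The coordinates of $x\in\mathbb R^2$ are $x^{(1)},x^{(2)}$, and $\mathbf 1=(1,1)$. A function is $l$-smooth if its gradient is $l$-Lipschitz.

## II. Preliminaries

Agent $i$ has an allocation $X_i\in\mathbb R^m$, a demand $C_i\in\mathbb R^m$ and a cost $g_i$. The $n$ agents solve

$$
\min\ G(X)=\sum_i g_i(X_i)\quad\text{s.t.}\quad \sum_iX_i=\sum_iC_i. \tag{1}
$$

Let $G^*$ be the optimal value and $\Delta(X)=G(X)-G^*$. Let $\Pi$ be the orthogonal projection onto $\{X:\sum_iX_i=0\}$.

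An instance belongs to $\mathcal P(l,R)$ if every $g_i$ is convex and $l$-smooth, and every feasible $X$ with $G(X)\le G(C)$ is within distance $R$ of a solution. For an accuracy $\varepsilon>0$, put $Q=lR^2/\varepsilon$.

A switching signal $\delta(k)$ selects a graph from a finite family of connected undirected graphs. It has *dwell time* $H$ if it is constant on each block $\{jH,\dots,jH+H-1\}$. Write $\bar L_k=L_{\delta(k)}\otimes I_m$, where $L_{\delta(k)}$ is the active Laplacian. As in [1], $\lambda_x$ and $\lambda_d$ are the smallest and largest nonzero Laplacian eigenvalues over the family. Put $\chi=\lambda_d/\lambda_x$. For an unweighted graph with edge set $\mathbb E$,

$$
\langle \xi,\bar Lp\rangle=\sum_{\{i,j\}\in\mathbb E}\langle \xi_i-\xi_j,\;p_i-p_j\rangle. \tag{2}
$$

Let $\mathcal T_n$ be the family of unweighted trees on the $n$ agents with diameter at most four. For this family,

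$$
\lambda_d=n,\qquad \lambda_x\ge 1/n. \tag{3}
$$

Indeed, $n$ is the largest Laplacian eigenvalue that a simple graph can have, and the star attains it. If $\sum_iv_i=0$ and $\omega=\max_iv_i-\min_iv_i$, then $\|v\|^2\le n\omega^2/4$. The Cauchy–Schwarz inequality along a path gives $\omega^2\le4v^TLv$, which proves the second bound.

For $A>0$, the Huber function is

$$
\psi_A(t)=\max_{|s|\le A}\Big(st-\frac{s^2}{2l}\Big). \tag{4}
$$

It is convex and $l$-smooth, it vanishes only at $0$, and $0\le\psi_A(t)\le A|t|$. Its derivative is $lt$ clipped to $[-A,A]$.

**Lemma 1** (Altschuler and Parrilo [7]). Let $\varrho=1+\sqrt2$ and $J=2^r-1$ with $r\ge1$. For $1\le j\le J$, let $\alpha_j=1+\varrho^{\nu(j)-1}$, where $2^{\nu(j)}$ is the largest power of two dividing $j$. Then $\sum_j\alpha_j=\varrho^r-1$. If $\phi$ is convex and $M$-smooth with a minimizer $w^*$, the iterates $w_j=w_{j-1}-(\alpha_j/M)\nabla\phi(w_{j-1})$ satisfy

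$$
\phi(w_J)-\phi(w^*)\le \varrho^{-r}M\|w_0-w^*\|^2 .
$$

## III. Main Results

Let $p_i(k)$ be the gradient held for agent $i$. If the agent broadcasts at time $k$, then $p_i(k)=\nabla g_i(X_i(k))$. Otherwise $p_i(k)=p_i(k-1)$. All agents broadcast at time $0$. The recursion of [1], started from $X(0)=C$ and $Z(-1)=0$, is

$$
Z(k)=Z(k-1)+\bar L_kp(k),\qquad X(k+1)=C-2hZ(k)+hZ(k-1). \tag{5}
$$

Throughout, $0<h\le1/(4\lambda_dl)$. This is the range of [1] for a common smoothness constant, with the endpoint included. Setting $Y(k)=C-hZ(k-1)$ gives $Y(0)=C$ and

$$
Y(k+1)=Y(k)-h\bar L_kp(k),\qquad X(k+1)=Y(k+1)-h\bar L_kp(k). \tag{6}
$$

Both sequences are feasible.

A *triggering rule with look-ahead* $H$ selects the broadcasting agents at each time $k\ge1$. Its choice may be any function of the instance, the entire past, $X(k)$ and $\delta(0),\dots,\delta(k+H)$. Let $N(K)$ be the number of broadcasts at times $0,\dots,K-1$. The *time* needed to produce $X(K)$ is $hK$.

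**Remark 1.** This definition includes the static and dynamic rules of [1], for all parameter values. No bound on the estimation errors is assumed. As in (5), a new neighbor learns a held gradient at no charge, which only favors the rule.

The hard instance has $m=2$ and $n=q+5$ agents, with $q\ge1$. Put $\theta=8\varepsilon/R$ and

$$
d_1=(1.2,\,0.6),\quad d_2=(-0.2,\,0.4),\quad d_3=(0.6,\,1.2),\quad d_4=(0.4,\,-0.2).
$$

These vectors satisfy

$$
\langle\mathbf 1-d_s,d_s\rangle=0,\qquad \sum_sd_s=2\cdot\mathbf 1,\qquad \|d_s\|^2\in\{\tfrac15,\tfrac95\},\qquad\sum_s\|d_s\|^2=4. \tag{7}
$$

There are three kinds of agents.

- The *slack agent* $0$ has $g_0\equiv0$.
- The four *carriers* $a_1,\dots,a_4$ have $g_{a_s}(x)=\psi_{\theta\|d_s\|}\big(\langle d_s,x\rangle/\|d_s\|\big)$.
- The *ladder agents* $i=1,\dots,q$ have $g_i(x)=\psi_{27\theta}(x^{(1)})+\psi_{3\theta}(x^{(2)})$.

The demands are $C_{a_1}=Rd_1/(4\|d_1\|^2)$, $C_0=-C_{a_1}$, and zero for all other agents. All costs are convex and $l$-smooth. Whatever the rule does, the held gradients satisfy

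$$
p_0=0,\qquad p_{a_s}=t_sd_s\ \text{ with }|t_s|\le\theta,\qquad |p_i^{(1)}|\le27\theta,\quad |p_i^{(2)}|\le3\theta\quad(1\le i\le q). \tag{8}
$$

In particular, each has $\ell_1$ norm at most $30\theta$.

The proof gives each agent a weight $\xi_i\in\mathbb R^2$ that depends only on its own held gradient. The graph is then chosen so that $\sum_i\langle\xi_i,Y_i\rangle$ barely decreases. Define the thresholds

$$
\tau_i=2\theta\,(30/31)^i,\qquad 0\le i\le q.
$$

Ladder agent $i$ is *saturated* if $|p_i^{(1)}|=27\theta$ or $|p_i^{(2)}|=3\theta$. Otherwise it is *low* if $\langle\mathbf 1,p_i\rangle\le\tau_i$, and *high* if $\langle\mathbf 1,p_i\rangle>\tau_i$. Let $b$ be the largest index of a low agent, with $b=0$ if there is none. Put $\sigma(t)=1$ for $t\ge0$ and $\sigma(t)=-0.1$ for $t<0$.

Table I defines the weights $\xi(p)$ and a tree $\mathbb T(p)$ with root $b$. Every agent other than the root is joined to its parent.

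**Table I. Weights and parents**

| Agent | Weight $\xi_i$ | Parent |
|---|---|---|
| slack | $0$ | $b$ |
| carrier $a_s$ | $d_s$ | $b$ |
| low | $(1,\,1)$ | $b$ |
| high | $(-0.1,\,-0.1)$ | $0$ |
| $p_i^{(1)}=27\theta$ | $(1,\ \sigma(p_i^{(2)}))$ | $a_1$ |
| $p_i^{(1)}=-27\theta$ | $(-0.1,\ \sigma(p_i^{(2)}))$ | $a_2$ |
| $\lvert p_i^{(1)}\rvert<27\theta,\ p_i^{(2)}=3\theta$ | $(0.6,\ 1)$ | $a_3$ |
| $\lvert p_i^{(1)}\rvert<27\theta,\ p_i^{(2)}=-3\theta$ | $(0.4,\ -0.1)$ | $a_4$ |

Every agent is within two edges of the root, so $\mathbb T(p)\in\mathcal T_n$. The weight of a ladder agent always lies in the square $\Xi=[-0.1,1]^2$.

**Lemma 2.** If $p$ satisfies (8) and $L$ is the Laplacian of $\mathbb T(p)$, then $\langle\xi(p),\bar Lp\rangle\le3\tau_q$.

*Proof.* We bound the terms of (2) in groups.

*Edges joining the root to the carriers and the slack agent.* If $b\ge1$, then by (7) and (8) these five edges contribute

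$$
\langle\mathbf 1,p_b\rangle+\sum_{s=1}^4\langle\mathbf 1-d_s,\;p_b-t_sd_s\rangle=3\langle\mathbf 1,p_b\rangle\le3\tau_b .
$$

If $b=0$, there are four such edges, and they contribute $\sum_st_s\|d_s\|^2\le4\theta\le3\tau_0$.

*Edges between low agents.* These contribute zero, because the two weights agree.

*Edges of high agents.* Agent $i$ contributes $-\langle\mathbf 1,p_i\rangle/10<-\tau_i/10$.

*Edges of saturated agents.* Agent $i$ with parent $a_s$ contributes at most

$$
\langle\xi_i-d_s,p_i\rangle+\theta\,|\langle\xi_i-d_s,d_s\rangle| .
$$

The two terms are bounded as follows.

| $s$ | $\xi_i-d_s$ | First term at most | Second term at most |
|---|---|---|---|
| 1 | $(-0.2,\,0.4)$ or $(-0.2,\,-0.7)$ | $-5.4\theta+2.1\theta$ | $0.66\theta$ |
| 2 | $(0.1,\,0.6)$ or $(0.1,\,-0.5)$ | $-2.7\theta+1.8\theta$ | $0.22\theta$ |
| 3 | $(0,\,-0.2)$ | $-0.6\theta$ | $0.24\theta$ |
| 4 | $(0,\,0.1)$ | $-0.3\theta$ | $0.02\theta$ |

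In each case the sum is at most $-0.2\theta\le-\tau_i/10$.

No ladder agent with index $i>b$ is low, and $\tau_i=30(\tau_{i-1}-\tau_i)$. Dropping the nonpositive contributions of the ladder agents with $i<b$ gives

$$
\langle\xi(p),\bar Lp\rangle\le3\tau_b-\frac1{10}\sum_{i=b+1}^q\tau_i=3\tau_b-3(\tau_b-\tau_q)=3\tau_q .\qquad\blacksquare
$$

The next lemma shows that a broadcast cannot lower the weighted sum by much, and that the weighted sum bounds the cost from below.

**Lemma 3.** (a) Let $x\in\mathbb R^2$, and let $\xi_i$ be the weight of a ladder agent that holds $\nabla g_i(x)$. Then $\langle\xi_i-\zeta,x\rangle\ge-33\theta/l$ for every $\zeta\in\Xi$.

(b) For every $X$ and every $p$ satisfying (8), $\;G(X)\ge\theta\langle\xi(p),X\rangle-n\theta^2/l$.

*Proof.* (a) Put $A_1=27\theta$ and $A_2=3\theta$, and fix a coordinate $c$. If $|x^{(c)}|\ge A_c/l$, that coordinate of the gradient is $\pm A_c$, and Table I gives $\xi_i^{(c)}=\sigma(x^{(c)})$. Hence $(\xi_i^{(c)}-\zeta^{(c)})x^{(c)}\ge0$. Otherwise this product is at least $-1.1A_c/l$. Adding the two coordinates proves (a).

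(b) For a ladder agent, use (4) in coordinate $c$ with slope $\theta\xi_i^{(c)}$. For carrier $a_s$, use it with slope $\theta\|d_s\|$. In both cases

$$
g_i(X_i)\ge\theta\langle\xi_i,X_i\rangle-\frac{\theta^2\|\xi_i\|^2}{2l}.
$$

The same inequality is trivial for the slack agent. Sum over all agents and use $\|\xi_i\|^2\le2$. $\blacksquare$

**Theorem 1.** Let $n\ge6$ and $Q=lR^2/\varepsilon\ge16n$. The two-resource instance above belongs to $\mathcal P(l,R)$. For every $h\le1/(4nl)$, every integer $H\ge1$ and every triggering rule with look-ahead $H$, there is a switching signal in $\mathcal T_n$ with dwell time $H$ under which every $K\ge1$ with $\Delta(X(K))\le\varepsilon$ satisfies

$$
N(K)\ \ge\ \frac{lR^2}{12000\,H\,\varepsilon}\qquad\text{or}\qquad hK\ \ge\ e^{(n-5)/31}\,\frac{R^2}{800\,\varepsilon}. \tag{9}
$$

*Proof.* *Step 1: the instance lies in $\mathcal P(l,R)$.* The point $0$ is feasible, so $G^*=0$. Also $G(C)\le\theta R/4$.

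Let $X$ be feasible with $G(X)\le G(C)$. For each agent $i\ne0$, let $r_i$ be the distance from $X_i$ to the zero set of $g_i$. Using (4) with a slope vector of length $\theta/\sqrt5$ gives

$$
g_i(X_i)\ge\frac{\theta r_i}{\sqrt5}-\frac{\theta^2}{10l}.
$$

Since $n\theta/l=8nR/Q\le R/2$, it follows that

$$
\sum_{i\ne0}r_i\le\sqrt5\Big(\frac R4+\frac{n\theta}{10l}\Big)\le0.3\sqrt5\,R .
$$

Project each $X_i$ with $i\ne0$ onto its zero set, and let the slack agent restore feasibility. The result is a solution, and its distance from $X$ is at most $\sqrt2\sum_{i\neq0}r_i\le0.3\sqrt{10}\,R<R$.

*Step 2: the switching signal.* Put

$$
\kappa(k)=\max\{0,\ (\lfloor k/H\rfloor-1)H-1\},
$$

and let the graph at time $k$ be $\mathbb T(p(\kappa(k)))$. This signal has dwell time $H$. For $k\ge1$ and $k'\le k+H$, we have $\kappa(k')\le k-1$. Thus every graph that the rule may consult at time $k$ is determined before it acts. The signal and the run are therefore well defined by induction.

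Call step $k$ *outdated* if $p(k)\ne p(\kappa(k))$. Since $k-\kappa(k)\le2H$, an outdated step requires a broadcast at some time $t\ge1$ with $t\le k<t+2H$. Let $N'=N(K)-n$ count the broadcasts at times $1,\dots,K-1$. Then at most $2HN'$ of the steps $0,\dots,K-1$ are outdated.

*Step 3: loss caused by the flows.* Write $\xi(k)=\xi(p(k))$ and $D(k)=\langle\xi(k),\bar L_kp(k)\rangle$. If step $k$ is not outdated, Lemma 2 gives $D(k)\le3\tau_q$.

All coordinates of all weights lie in $[-0.2,1.2]$, and a tree has $n-1$ edges. So at every step, (2) and (8) give

$$
h|D(k)|\le h(n-1)\cdot1.4\cdot60\theta\le21\theta/l. \tag{10}
$$

Consequently,

$$
h\sum_{k=0}^{K-1}D(k)\le3\tau_qhK+42HN'\theta/l. \tag{11}
$$

*Step 4: loss caused by changes of weights.* The weight $\xi_i$ can change at time $k\ge1$ only if $i$ is a ladder agent that broadcasts at that time. By (6) and (8),

$$
\|X_i(k)-Y_i(k)\|_1\le h(n-1)\cdot60\theta\le15\theta/l .
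$$

Lemma 3(a) with $x=X_i(k)$ and $\zeta=\xi_i(k-1)$ then yields

$$
\langle\xi_i(k)-\xi_i(k-1),Y_i(k)\rangle\ge-\frac{33\theta}{l}-1.1\cdot\frac{15\theta}{l}\ge-\frac{50\theta}{l}. \tag{12}
$$

*Step 5: summation.* Telescoping (6) gives

$$
\langle\xi(K-1),X(K)\rangle=\langle\xi(0),C\rangle-h\sum_{k=0}^{K-1}D(k)+\sum_{k=1}^{K-1}\langle\xi(k)-\xi(k-1),Y(k)\rangle-hD(K-1).
$$

The first term on the right equals $R/4$. Apply (10)–(12), and then Lemma 3(b):

$$
\Delta(X(K))\ge\frac{\theta R}{4}-3\theta\tau_qhK-\frac{\theta^2}{l}\big((42H+50)N'+21+n\big).
$$

Here $\theta R/4=2\varepsilon$, and the last bracket is at most $92H\,N(K)$. Moreover $3\tau_q\le6\theta e^{-(n-5)/31}$. Therefore $\Delta(X(K))\le\varepsilon$ implies

$$
\frac{92H}{l}\,N(K)+6e^{-(n-5)/31}\,hK\ \ge\ \frac{\varepsilon}{\theta^2}=\frac{R^2}{64\,\varepsilon}.
$$

One of the two terms on the left is at least $R^2/(128\varepsilon)$, which gives (9). $\blacksquare$

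**Remark 2.** The instance does not depend on the rule, but the signal does. For a randomized rule, (9) holds on every sample path when the signal reacts to past broadcasts as in Step 2. The proof also covers the center-free iteration, in which $X(k)=Y(k)$: the terms arising from $X(k)-Y(k)$ are then absent.

**Remark 3.** The second alternative in (9) can be removed for rules that limit silence. Suppose that the network never goes longer than time $t_{\max}$ without a broadcast. Then $hK\le t_{\max}N(K)$. Hence $N(K)\ge Q/(12000H)$ whenever $l\,t_{\max}\le e^{(n-5)/31}$.

The next theorem shows that periodic communication achieves the order $Q$ under arbitrary switching.

**Theorem 2.** Consider any instance in $\mathcal P(l,R)$, any finite family of connected undirected graphs and any switching signal. Let $Q\ge1$ and $h\le1/(4\lambda_dl)$. If all agents broadcast every $T=\lfloor1/(4h\lambda_dl)\rfloor$ steps, then $\Delta(X(K))\le\varepsilon$ for some $K\ge1$ with

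$$
N(K)\le152\,n\chi Q,\qquad hK\le\frac{19R^2}{\lambda_x\varepsilon}.
$$

*Proof.* Put $t=hT$, so that $1/(8\lambda_dl)\le t\le1/(4\lambda_dl)$. Put $B=R^2/(t\lambda_x)$, so that $lR^2\le B/4$. Write $x_j=X(jT)$, $y_j=Y(jT)$ and $z_j=\nabla G(x_j)$, and define

$$
M_j=h\sum_{k=jT}^{jT+T-1}\bar L_k,\qquad u_j=M_jz_j,\qquad v_j=h\bar L_{jT+T-1}z_j,\qquad s_j=\langle z_j,u_j\rangle .
$$

Set $v_{-1}=0$ and $s_{-1}=0$. By (6), $y_{j+1}=y_j-u_j$ and $x_j=y_j-v_{j-1}$. The inequalities $0\preceq h\bar L_{jT+T-1}\preceq M_j\preceq I/(4l)$ and $M_j\succeq t\lambda_x\Pi$ give

$$
l\|u_j\|^2\le s_j/4,\qquad l\|v_j\|^2\le s_j/4,\qquad R^2\|\Pi z_j\|^2\le Bs_j. \tag{13}
$$

Smoothness and convexity at $x_j$ yield

$$
\Delta(y_{j+1})\le\Delta(y_j)-s_j+\tfrac l2\|u_j-v_{j-1}\|^2\le\Delta(y_j)-\tfrac34s_j+\tfrac14s_{j-1}.
$$

Thus the energy $E_j=\Delta(y_j)+s_{j-1}/2$ satisfies

$$
E_j-E_{j+1}\ge(s_j+s_{j-1})/4. \tag{14}
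$$

In particular $\Delta(y_j)\le E_0=\Delta(C)$, so $y_j$ is within distance $R$ of a solution. Convexity and (13) give

$$
\Delta(y_j)\le R\big(\|\Pi z_j\|+l\|v_{j-1}\|\big)\le\sqrt B\,\big(\sqrt{s_j}+\tfrac14\sqrt{s_{j-1}}\big).
$$

Hence $\Delta(y_j)^2\le\frac{17}{16}B(s_j+s_{j-1})$. Also $s_{j-1}/2\le E_0\le lR^2/2\le B/8$, so $(s_{j-1}/2)^2\le Bs_{j-1}/16$. Together with (14), these bounds give

$$
E_j^2\le\tfrac94B(s_j+s_{j-1})\le9B(E_j-E_{j+1}).
$$

As long as $E_{j+1}>0$, this implies $1/E_{j+1}-1/E_j\ge1/(9B)$. Therefore $E_j\le9B/j$ for $j\ge1$.

A projected gradient step from $y_j$ shows that $\|\Pi\nabla G(y_j)\|^2\le2l\Delta(y_j)$. Smoothness and Young's inequality then give

$$
\Delta(x_j)\le2\Delta(y_j)+l\|v_{j-1}\|^2\le2E_j\le18B/j .
$$

Take $J=\lceil18B/\varepsilon\rceil\le19B/\varepsilon$ and $K=JT$. Then $N(K)=nJ$ and $hK=tJ$ obey the stated bounds. $\blacksquare$

Without switching, the exponent of $Q$ can be lowered.

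**Theorem 3.** Let the graph be fixed and connected, let $Q\ge1$, and put $\gamma=\ln2/\ln(1+\sqrt2)<0.7865$. For every instance in $\mathcal P(l,R)$ and all sufficiently small $h$, a predetermined synchronous rule gives $\Delta(X(K))\le\varepsilon$ for some $K\ge1$ with

$$
N(K)\le n(5\chi Q)^\gamma,\qquad hK\le\frac{5R^2}{\lambda_x\varepsilon}.
$$

*Proof.* The function $\phi(w)=G(C+\bar L^{1/2}w)$ is convex and $M$-smooth with $M=\lambda_dl$. It attains the minimum value $G^*$ at a point $w^*$ with $\|w^*\|^2\le R^2/\lambda_x$.

Let $r\ge1$ be the least integer with $\varrho^r\ge2\chi Q$, so that $\varrho^r<5\chi Q$. Apply Lemma 1 from $w_0=0$, and put $t_j=\alpha_j/M$ and $y_j=C+\bar L^{1/2}w_j$. Then

$$
y_j=y_{j-1}-t_j\bar L\nabla G(y_{j-1}),\qquad \Delta(y_J)\le\frac\varepsilon2,\qquad\sum_{j=1}^Jt_j<\frac{5R^2}{\lambda_x\varepsilon}.
$$

Set $T_j=\lceil t_j/h\rceil$, $k_0=0$ and $k_j=k_{j-1}+T_j$. Let all agents broadcast at $k_0,\dots,k_{J-1}$, and take $K=k_J$. By (6),

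$$
Y(k_j)=Y(k_{j-1})-hT_j\bar L\nabla G(X(k_{j-1})),\qquad X(k_j)=Y(k_j)-h\bar L\nabla G(X(k_{j-1})).
$$

As $h\to0$, we have $hT_j\to t_j$. By induction on $j$, both $X(k_j)$ and $Y(k_j)$ tend to $y_j$. So the accuracy and time bounds hold for small $h$. Finally, $N(K)=nJ<n(\varrho^r)^\gamma$. $\blacksquare$

**Corollary 1.** Given $S\ge1$, let $n\ge6$ be the least integer with $e^{(n-5)/31}>15200\,nS$, so that $n=O(\log2S)$. Let $Q\ge16n$ and $h\le1/(4nl)$. On the instance of Theorem 1, require accuracy $\varepsilon$ by the deadline $hK\le19nSR^2/\varepsilon$.

1. A rule with look-ahead $H$ that meets the deadline for all signals in $\mathcal T_n$ with dwell time $H$ needs at least $Q/(12000H)$ broadcasts for one of them.
2. Periodic communication meets the deadline for all signals in $\mathcal T_n$ with at most $152n^3Q$ broadcasts.
3. If $h$ is small enough, the deadline can be met on each fixed tree in $\mathcal T_n$ with at most $n(5n^2Q)^\gamma$ broadcasts.

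For fixed $H$ and $a>0$, with $S=Q^a$ and $Q\to\infty$, these counts are $\Omega(Q)$, $O(Q\log^3Q)$ and $O(Q^{0.787})$.

*Proof.* The choice of $n$ makes the deadline exclude the second alternative in (9), which proves the first claim. The other two follow from Theorems 2 and 3 and (3). For $S=Q^a$, we have $n=O(\log Q)$, so $Q\ge16n$ holds for large $Q$. $\blacksquare$

## IV. Numerical Example

The following hand calculation illustrates the construction and is not used in the proofs. It neglects allocations of order $\theta/l$.

Suppose that, during a long silence, carrier $a_1$ passes a large amount $wd_1$ to an empty low agent. The carrier's cost falls by $1.8\,\theta w$, but the low agent must now dispose of $(1.2,\,0.6)w$. Suppose that the carriers hold zero gradients while it does so.

The agent first broadcasts $(27\theta,3\theta)$ and is attached to $a_1$. By the time its first coordinate reaches zero, it has returned $(1.2,\,2/15)w$. This raises the cost of $a_1$ by $1.52\,\theta w$.

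It then broadcasts $(0,3\theta)$ and is attached to $a_3$, assumed empty. The remaining $(0,\,7/15)w$ raises the cost of $a_3$ by $0.56\,\theta w$.

The round trip has turned a carrier cost of $1.8\,\theta w$ into $2.08\,\theta w$. The rule could instead try to drain resource to the slack agent through the root. Lemma 2 shows that the ladder agents with larger indices offset all but an exponentially small part of that progress.

The constants have not been optimized, and the time bound is informative only for large networks. The condition $e^{(n-5)/31}>15200\,nS$ holds for $n=500$ with $S=1$, and for $n=1000$ with $S=5\times10^6$. The results concern worst cases and are consistent with the savings observed in the six-agent simulation of [1].

## V. Conclusion

For the recursion of [1] with smooth convex costs, two resources and worst-case switching, every triggering rule needs $\Omega(lR^2/\varepsilon)$ broadcasts or time exponential in the number of agents. With logarithmically many agents and a polynomial deadline, periodic communication is therefore optimal up to logarithmic factors. On a fixed graph with a small enough step size, it can be beaten by a polynomial factor.

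This paper does not decide whether the time alternative in (9) can be removed. It also gives no lower bound for a single resource, for strongly convex costs, or for switching that is independent of the broadcasts.
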